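# Limits of Statistical Robustness for the Preference Robust Modified Optimized Certainty Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Xu [16] introduce the robust modified optimized certainty equivalent (RMOCE) and prove that its optimal value is statistically robust. In this paper, we determine how far this property extends to the optimal allocation. We consider a Kantorovich ball of normalized concave Lipschitz utility functions with positive radius, and a bounded income whose range is small relative to the utility domain.

First, we show that the objective is strongly concave whenever the income has a positive risk premium. Second, when the premium is bounded away from zero, the optimal allocation is Hölder continuous with exponent $1/2$ in the Kantorovich metric and $2/3$ in the Kolmogorov metric, and the solution based on $N$ samples has expected error $O((\ln N/N)^{2/5})$.

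Third, we show that none of the three exponents can be improved. For a particular piecewise linear nominal utility and radius, both Hölder exponents are exact and every estimator has worst case error of order at least $N^{-2/5}$. For the exponential nominal utility and a particular radius, the error is of order at least $(N\ln^3N)^{-2/5}$, although the non-robust allocation can be estimated at rate $N^{-1/2}$.

## 1 Introduction

Let $\xi$ be the random future income of a decision maker, with distribution $P$ on $\Xi=[\xi_-,\xi_+]$, and put $X:=[\xi_-/2,\xi_+/2]$. Modifying the optimized certainty equivalent of Ben-Tal and Teboulle [2], Wu and Xu [16] evaluate present consumption $x$ and the remaining income with the same utility function:

$$
{\rm (MOCE)}\qquad \max_{x\in X}\ G_P(x,u),\qquad G_P(x,u):=u(x)+\mathbb E_P[u(\xi-x)].
$$

The restriction to $X$ costs nothing. For concave $u$, the objective is nondecreasing to the left of $X$ and nonincreasing to its right.

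Let $\mathscr U_L$ be the set of nondecreasing, concave, $L$-Lipschitz functions on $[a,b]$ with $u(a)=0$ and $u(b)=1$. These are distribution functions, so their Kantorovich distance is their $L^1$ distance. For a nominal utility $u^0\in\mathscr U_L$, the ambiguity set is $\mathbb B:=\{u\in\mathscr U_L:\int_a^b|u-u^0|\le r\}$, and the robust model is

$$
{\rm (RMOCE)}\qquad R(P):=\max_{x\in X}f_P(x),\qquad f_P(x):=\min_{u\in\mathbb B}G_P(x,u).
$$

We denote its solution set by $X^*(P)$, and by $x^*(P)$ its solution when unique.

Theorem 6.1 of [16] shows that the law of the sample-based optimal *value* is Lipschitz continuous in the distribution generating the data. It does not address the optimal *allocation*. For $r=0$ there is a simple answer under strong concavity. The one-sided derivatives of $G_P(\cdot,u^0)$ and $G_Q(\cdot,u^0)$ differ by at most $L$ times the Kolmogorov distance between $P$ and $Q$. Hence the allocation is Lipschitz continuous in that distance, and the sample solution converges at rate $N^{-1/2}$. One might expect the same for $r>0$.

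Preference robust optimization was developed by Armbruster and Delage [1] and Hu and Mehrotra [6], and Liu et al. [9] use Kantorovich balls in a multistage setting. Guo and Xu [4] give sufficient conditions for qualitative robustness of optimal values and solutions in such models. Gupte et al. [5] study sample-based rates for the non-robust optimized certainty equivalent.

In stochastic programming, quadratic growth is known to imply Hölder stability of solutions with exponent $1/2$, see Römisch [12]. Growth is usually assumed, or derived from conditions on a density as in Schultz [13]. For minimax problems, Meitz and Shapiro [10] obtain the rate $N^{-1/2}$ under smoothness and second order conditions. The exponent $2/5$ is familiar from the estimation of convex functions [3], but we are not aware of an earlier result of this type for a preference robust decision.

In this paper, we show that the ambiguity itself supplies strong concavity, and that the rate $N^{-1/2}$ is nevertheless unattainable. Define the *risk premium*, in utility units, by

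$$
\pi(P):=R(\delta_{\mathbb E_P[\xi]})-R(P),\qquad \mathscr P_\eta:=\{P\in\mathscr P(\Xi):\pi(P)\ge\eta\}.
$$

Since $R(\delta_c)=\min_{u\in\mathbb B}2u(c/2)$, Jensen's inequality gives $\pi(P)\ge0$. Write $\mathsf d_K$ and $\mathsf d_I$ for the Kantorovich and Kolmogorov metrics. Under Assumption 2.1 below, our bounds for the allocation on $\mathscr P_\eta$, $\eta>0$, are as follows, up to constants.

| Source of error | Upper bound, every $u^0$ and $r>0$ | Lower bound, one example |
|---|---|---|
| Kantorovich perturbation | $\mathsf d_K^{1/2}$ | $\mathsf d_K^{1/2}$ |
| Kolmogorov perturbation | $\mathsf d_I^{2/3}$ | $\mathsf d_I^{2/3}$ |
| $N$ samples | $(\ln N/N)^{2/5}$ | $N^{-2/5}$, for every estimator |

The slow rate has a simple explanation. The allocation depends on the Lagrange multiplier of the ball constraint, and this multiplier can equal the local density of the income. Raising the density by $\ell^2$ on an interval of length $\ell$ can move the allocation by order $\ell^2$. Detecting the change takes order $\ell^{-5}$ samples.

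The paper proceeds as follows. Section 2 describes the worst case utility functions and Section 3 proves strong concavity. Section 4 derives the upper bounds. Section 5 proves the lower bounds and shows that the condition on the premium cannot be dropped. Section 6 concludes.

## 2 Properties of the worst case utility functions

The following assumption is in force throughout. Part (b) keeps the normalization points away from the outcomes.

**Assumption 2.1.** (a) $r>0$ and $D:=\xi_+-\xi_->0$. (b) $a\le\xi_-/2-3D$ and $b\ge\xi_+/2+3D$.

Since all utility functions are $L$-Lipschitz,

$$
|f_P(x)-f_Q(x)|\le L\,\mathsf d_K(P,Q),\qquad |\pi(P)-\pi(Q)|\le2L\,\mathsf d_K(P,Q).\tag{2.1}
$$

Replacing $u$ by $\min\{u,u^0\}$ preserves feasibility and does not increase $G_P$. We may therefore minimize over $\mathscr V:=\{u\in\mathscr U_L:u\le u^0\}$ subject to $A(u):=\int_a^b(u^0-u)\le r$. This set is convex and compact, so by the minimax theorem every $x\in X^*(P)$ is part of a saddle point $(x,u)$.

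Slater's condition holds because $A(u^0)=0$. Thus each $x\in X$ has a multiplier $\lambda\ge0$ such that every worst case $u$ minimizes $G_P(x,\cdot)+\lambda A$ over $\mathscr V$, and $\lambda(A(u)-r)=0$.

For $x\in X$, let $\mu$ be the sum of $\delta_x$ and the law of $\xi-x$. It has mass $2$, it is supported on the interval $\Xi-x$ of length $D$, and $G_P(x,u)=\int u\,d\mu$. Put

$$
F(t):=\mu(-\infty,t],\qquad H(t)=H_{P,x}(t):=(t-x)_++\mathbb E_P[(t+x-\xi)_+].
$$

Each $u\in\mathscr U_L$ can be written as $u(t)=1-L\,\mathbb E[(Y-t)_+]$, where $Y$ takes values in $[a,b]$ and $\mathbb P(Y>t)=u'_+(t)/L$. Let $K$ be the variable representing $u^0$. Both variables have mean $a+1/L$, so $u\le u^0$ means that $Y$ dominates $K$ in convex order. By Strassen's theorem [14], this holds if and only if they can be coupled with $\mathbb E[Y\mid K]=K$. We always use such a coupling. Then

$$
G_P(x,u)=2-L\,\mathbb E[H(Y)],\qquad A(u)=\tfrac L2\,\mathbb E[(Y-K)^2].\tag{2.2}
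$$

For $\lambda\ge0$, let $h(t):=H(t)-\lambda t^2/2$ and let $\hat h$ be its least concave majorant on $[a,b]$. We call $\mathcal C:=\{h=\hat h\}$ the *contact set*. By (2.2), minimizing $G_P(x,\cdot)+\lambda A$ amounts to maximizing $\mathbb E[h(Y)]$. The usual concavification argument (see e.g. [7]) applies:

$$
\mathbb E[h(Y)]\le\mathbb E[\hat h(Y)]\le\mathbb E[\hat h(K)].\tag{2.3}
$$

Both equalities hold if $K$ is split between the nearest contact points on its two sides. Hence they hold for every minimizer, and in particular $Y\in\mathcal C$ almost surely.

At an interior contact point $\gamma$, the function $h$ lies below a line touching it at $\gamma$. Since $H$ is convex, it follows that $H$ is differentiable at $\gamma$, that $\mu(\{\gamma\})=0$, and that

$$
H(t)-H(\gamma)-F(\gamma)(t-\gamma)\le\tfrac\lambda2(t-\gamma)^2.\tag{2.4}
$$

Our first lemma bounds the multiplier.

**Lemma 2.1.** *Let $\pi(P)>0$ and $x\in X$. Let $u\in\mathscr V$ be a worst case utility at $x$, with variable $Y$ and multiplier $\lambda$. Then*

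$$
\pi(P)\le LD\,\mathbb E\big[\min\{\mu(-\infty,Y),\mu(Y,\infty)\}\big].\tag{2.5}
$$

*Moreover, $1/(2D)\le\lambda\le\bar\lambda:=2/r$ and $A(u)=r$.*

**Proof.** Put $m=\mathbb E_P[\xi]/2$. Then

$$
\pi(P)\le2u(m)-G_P(x,u)=L\,\mathbb E[H(Y)-2(Y-m)_+].
$$

The number $H(y)-2(y-m)_+$ is the smaller of $\int(y-s)_+\,d\mu(s)$ and $\int(s-y)_+\,d\mu(s)$. This gives (2.5).

By (2.5), there is a contact point $\gamma\in\Xi-x$, and $\gamma\ne x$ because $x$ is an atom of $\mu$. At $t=2x-\gamma$, the left side of (2.4) is at least $|\gamma-x|$ and the right side equals $2\lambda|\gamma-x|^2$. Thus $\lambda\ge1/(2D)$, and consequently $A(u)=r$. Finally, $G_P(x,u)+\lambda r\le G_P(x,u^0)\le2$. $\square$

A *block* is a maximal nondegenerate interval on which $\hat h$ is affine. Define

$$
\hat F(t):=\hat h'(t)+\lambda t,\qquad \chi(t):=F(t)-2\cdot\mathbf 1_{\{t>x\}}.
$$

**Lemma 2.2.** *Let $P\in\mathscr P(\Xi)$, $x\in X$ and $\lambda\ge1/(2D)$. Then $\hat h$ is the restriction of the least concave majorant of $h$ on $\mathbb R$. From now on we use the latter, so that (2.4) holds for all real $t$. The following assertions hold.*

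*(i) The function $\hat h$ is differentiable and $\hat F=F$ on $\mathcal C$. The blocks are pairwise disjoint, have their ends in $\mathcal C$, and lie within distance $2D$ of $\Xi-x$. If $\alpha<\beta$ are contact points in one block, then $\mu[\alpha,\beta]=\lambda(\beta-\alpha)$. In particular, blocks have length at most $2/\lambda\le4D$, and $x$ is interior to a block, called the central block.*

*(ii) For $\gamma\in\mathcal C$ and $s>0$, we have $\mu[\gamma-s,\gamma+s]\le4\lambda s$.*

*(iii) Let $u$ minimize $G_P(x,\cdot)+\lambda A$ over $\mathscr V$. Almost surely, $Y$ and $K$ are equal or lie in one block. The function $u$ is affine on every open interval disjoint from $\mathcal C$, and it equals $u^0$ outside the interiors of the blocks. Moreover,*

$$
\int u'\,d\mu=L\,\mathbb E[\hat F(K)],\qquad \partial_xG_P(x,u)=2u'(x)-\int u'\,d\mu=-L\,\mathbb E[\chi(Y)].\tag{2.6}
$$

*(iv) For every $t$,*

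$$
\hat F(t)=\inf_{0<s\le4D}\ \sup_{0<s'\le4D}\Big\{\frac1{s+s'}\int_{t-s}^{t+s'}F(y)\,dy-\frac\lambda2(s'-s)\Big\}.
$$

**Proof.** Part (i). Consider the majorant on $\mathbb R$. Its blocks are bounded because $h$ decays quadratically. It is locally affine off the contact set. By the argument for (2.4), its only supergradient at a contact point $\gamma$ is $F(\gamma)-\lambda\gamma$. So it is differentiable, distinct blocks cannot meet, and the mass formula follows.

For a block $[\alpha,\beta]$, equality holds in (2.4) with $\gamma=\alpha$ and $t=\beta$. This says that the barycenter of $\mu$ on the block is its midpoint. The midpoint therefore belongs to $\Xi-x$, and the block lies within distance $1/\lambda\le2D$ of that interval. By Assumption 2.1, all blocks lie in $(a,b)$, so the two majorants agree on $[a,b]$.

Part (ii). Apply (2.4) at $t=\gamma\pm2s$. Each side of $\gamma$ contributes mass at most $2\lambda s$.

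Part (iii). Equality in (2.3) shows that the nonnegative variable $\hat h(K)+\hat h'(K)(Y-K)-\hat h(Y)$ has mean zero. This gives the first assertion. The second follows from $Y\in\mathcal C$. If $t$ is not interior to a block, then $(\cdot-t)_+$ is affine on every block, so $u(t)=u^0(t)$.

The countably many kinks of $u$ lie in $\mathcal C$ and are not atoms of $\mu$. Thus $u$ is differentiable $\mu$-almost everywhere, and

$$
\int u'\,d\mu=L\,\mathbb E[F(Y)]=L\,\mathbb E[\hat F(Y)]=L\,\mathbb E[\hat F(K)],
$$

because $\hat F$ is affine on each block. Differentiation under the expectation gives the rest of (2.6).

Part (iv). This is the min-max formula for the slope of a concave majorant [11]. The expression in braces is $\lambda t$ plus the slope of $h$ over $[t-s,t+s']$. If $t\notin\mathcal C$, taking $t-s$ to be the nearest contact point on the left bounds the right side above by $\hat F(t)$. Taking $t+s'$ to be the nearest contact point on the right bounds it below. If $t\in\mathcal C$, let $s\downarrow0$, respectively $s'\downarrow0$, and use the differentiability of $h$ at $t$. $\square$

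## 3 Strong concavity of the robust objective

Put $\rho:=2r/L$ and $W_P:=(2-f_P)/L$. Let $\pi(P)>0$, and let $\lambda$ be a multiplier at $x\in X$. By (2.2) and (2.3), every bounded real random variable $Y'$ with $\mathbb E[Y'\mid K]=K$ satisfies

$$
W_P(x)=\mathbb E\big[\hat h(K)+\tfrac\lambda2K^2\big]+\tfrac\lambda2\rho\ \ge\ \mathbb E[H_{P,x}(Y')]-\tfrac\lambda2\big(\mathbb E[(Y'-K)^2]-\rho\big).\tag{3.1}
$$

Since $H_{P,x}(t)$ is jointly convex in $(x,t)$, we also have

$$
H_{P,x'}(t)\ge H_{P,x}(\gamma)+F(\gamma)(t-\gamma)+\chi(\gamma)(x'-x),\qquad\gamma\in\mathcal C.\tag{3.2}
$$

The next theorem requires neither strict concavity of $u^0$ nor a density for $P$.

**Theorem 3.1.** *Let Assumption 2.1 hold and $\pi(P)>0$. Then $f_P(x)+\kappa x^2/2$ is concave on $X$, where*

$$
\kappa=\frac{r\,\pi(P)^2}{64L^2D^5}.
$$

*In particular, the optimal allocation in $X$ is unique.*

**Proof.** Fix $x$ in the interior of $X$, with worst case variable $Y$, multiplier $\lambda$ and central block $[\alpha,\beta]$. Let $\Gamma$ be a $\mathcal C$-valued variable which almost surely equals $K$ or shares a block with it. Put

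$$
V=\mathbb E[\operatorname{Var}(\Gamma\mid K)],\qquad B=\mathbb E[(\mathbb E[\Gamma\mid K]-K)^2],
$$

and suppose $V>0$. The variable $Y'=K+\sqrt{\rho/V}\,(\Gamma-\mathbb E[\Gamma\mid K])$ satisfies $\mathbb E[(Y'-K)^2]=\rho$. Since $F(\Gamma)=\hat h'(K)+\lambda\Gamma$, we have $\mathbb E[F(\Gamma)(Y'-K)]=\lambda\sqrt{\rho V}$ and

$$
H(\Gamma)+F(\Gamma)(K-\Gamma)=\hat h(K)+\tfrac\lambda2K^2-\tfrac\lambda2(\Gamma-K)^2 .
$$

Applying (3.1) at $x+t$ and then (3.2), we obtain

$$
W_P(x+t)-W_P(x)\ge t\,\mathbb E[\chi(\Gamma)]-\tfrac\lambda2\big[B+(\sqrt V-\sqrt\rho)^2\big].
$$

For $\Gamma=Y$ the bracket vanishes. Use $\Gamma$ on the appropriate side of $x$ and $Y$ on the other. With $g=|\mathbb E[\chi(\Gamma)]-\mathbb E[\chi(Y)]|$ and small $t>0$, this gives

$$
W_P(x+t)+W_P(x-t)-2W_P(x)\ge tg-\tfrac\lambda2\big[B+(\sqrt V-\sqrt\rho)^2\big].\tag{3.3}
$$

We choose $\Gamma$ according to two cases.

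*Case 1: $\mathbb P(\alpha<Y<\beta)>0$.* Since $Y\ne x$, we may suppose that $E=\{\alpha<Y<x\}$ has positive probability, the other side being symmetric. On $E$, with probability $\sigma$, replace $Y$ by $\alpha$ or $\beta$ so as to preserve its conditional mean. Call the result $\Gamma$. Then $B=0$.

On the contact points of the central block, $F$ is affine. Hence

$$
g=\frac{2\sigma\,\mathbb E[(Y-\alpha)\mathbf 1_E]}{\beta-\alpha},\qquad 0\le V-\rho=\sigma\,\mathbb E[(Y-\alpha)(\beta-Y)\mathbf 1_E]\le\frac{2g}{\lambda^2}.
$$

The right side of (3.3) is therefore at least $tg-g^2/(2\lambda^3\rho)$. For small $t$ we can choose $\sigma$ so that $g=\lambda^3\rho t$. This yields the lower bound $\lambda^3\rho t^2/2$.

*Case 2: $Y\notin(\alpha,\beta)$ almost surely.* Let $m=2-\lambda(\beta-\alpha)\le1$ be the mass of $\mu$ outside the central block. By (2.5), $m\ge\pi(P)/(LD)$.

Put $Z=Y-K$. Then $\chi(Y)=c_0(K)+c(K)Z$ for some function $c_0$, where $c=-m/(\beta-\alpha)$ on the central block and $c=\lambda$ elsewhere. In both cases $|c|\ge\lambda m/2$. Define $\Gamma$ by reweighting the conditional law of $Y$ given $K$ with the factor $1+\sigma Z\operatorname{sign}c(K)$. Since $|Z|\le2/\lambda$ and $\mathbb E[Z^2\mid K]\le\lambda^{-2}$,

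$$
g\ge\tfrac12\sigma\lambda m\rho,\qquad B\le\sigma^2\rho/\lambda^2,\qquad |V-\rho|\le2\sigma\rho/\lambda+O(\sigma^2).
$$

The right side of (3.3) is at least $t\sigma\lambda m\rho/2-\sigma^2\rho/\lambda-O(\sigma^3)$. The choice $\sigma=\lambda^2mt/4$ yields $\lambda^3m^2\rho t^2/16-O(t^3)$.

Recall that $L\rho=2r$, $\lambda\ge1/(2D)$ and, by (2.5), $\pi(P)\le LD$. In both cases,

$$
\liminf_{t\downarrow0}\,t^{-2}\big[2f_P(x)-f_P(x+t)-f_P(x-t)\big]\ge\kappa .
$$

A continuous function whose upper second symmetric derivative is everywhere nonnegative is convex [18, Chapter I, §10]. Applying this to $-f_P(x)-\kappa x^2/2$ completes the proof. $\square$

## 4 Error bounds on the optimal allocation

Fix $\eta>0$. In this section, $\lesssim$ means inequality up to a constant depending only on $L,D,r,\eta$. For $\varepsilon\in(0,1]$, we call two distributions $P_0,P_1$ *$\varepsilon$-close* if

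$$
|P_1(I)-P_0(I)|\le\varepsilon\big(\min\{P_0(I),P_1(I)\}+\sqrt\varepsilon\big)\quad\text{for every interval }I.\tag{4.1}
$$

We will show that the allocations then differ by $O(\varepsilon)$. The exponents $2/3$ and $2/5$ both follow from this estimate.

### 4.1 Comparison of two saddle points

Throughout this subsection, $P_0,P_1\in\mathscr P_\eta$ are $\varepsilon$-close and $\sqrt\varepsilon<\min\{D,1/\bar\lambda\}$. These hypotheses are symmetric in the two indices. Let $(x_i,u_i)$ be saddle points with multipliers $\lambda_i$, and put

$$
\Delta:=|\lambda_1-\lambda_0|,\qquad \delta:=|x_1-x_0|+\Delta+\varepsilon .
$$

It is convenient to translate each problem by $x_i$. Define

$$
z_i:=2x_i,\qquad v_i(y):=u_i(y-x_i),\qquad \bar v_i(y):=u^0(y-x_i),
$$

$$
h_i(y):=(y-z_i)_++\mathbb E_{P_i}[(y-\xi)_+]-\tfrac{\lambda_i}2y^2 .
$$

The contact set $\mathcal C_i$ and the blocks of $h_i$ are translates of those in Lemma 2.2. All blocks lie in $\Xi^+:=[\xi_--2D,\xi_++2D]$. On this interval all the functions above are defined, and $|\bar v_1-\bar v_0|\le L|x_1-x_0|$.

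The function $e(y):=\int(y-s)_+\,d(P_1-P_0)(s)$ is $2\varepsilon$-Lipschitz, and

$$
h_1(y)-h_0(y)=e(y)-\tfrac{\lambda_1-\lambda_0}2y^2+d(y),\qquad d(y):=(y-z_1)_+-(y-z_0)_+ .
$$

We record two observations. They remain valid for arbitrary $x_i\in X$, $\lambda_i\in[1/(2D),\bar\lambda]$ and minimizers $u_i$ of $G_{P_i}(x_i,\cdot)+\lambda_iA$.

First, in the original coordinates, $F_1(t)\le F_0(t+|x_1-x_0|)+2\varepsilon$. Lemma 2.2(iv) and the concavity of $\hat h$ give

$$
\hat F_1(t)\le\hat F_0(t)+\bar\lambda|x_1-x_0|+2\varepsilon+2D\Delta .
$$

By symmetry and (2.6),

$$
\Big|\int u_1'\,d\mu_1-\int u_0'\,d\mu_0\Big|\lesssim\delta.\tag{4.2}
$$

Second, for $\alpha<\gamma<\beta$, write

$$
\langle g\rangle:=\frac{g(\beta)-g(\gamma)}{\beta-\gamma}-\frac{g(\gamma)-g(\alpha)}{\gamma-\alpha}.
$$

Then $\langle y^2/2\rangle=(\beta-\alpha)/2$ and $|\langle e\rangle|\le\sup_{I\subset[\alpha,\beta]}|P_1(I)-P_0(I)|$. If $\alpha,\beta\in\mathcal C_1$ lie in one block of $h_1$ and $\gamma\in\mathcal C_0$, then $\langle h_1\rangle\ge0\ge\langle h_0\rangle$. Hence

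$$
\langle h_1-h_0\rangle\ge0.\tag{4.3}
$$

At a saddle point, $x_i$ is an unconstrained maximizer of $G_{P_i}(\cdot,u_i)$. So (2.6) gives

$$
2v_i'(z_i)=\int u_i'\,d\mu_i,\qquad \mathbb E[\chi_i(Y_i)]=0.\tag{4.4}
$$

The next lemma reduces the problem to estimating the change in the multiplier.

**Lemma 4.1.** *In the setting of this subsection, $|x_1-x_0|\lesssim\Delta+\varepsilon$.*

**Proof.** Put $\tau=5D(\varepsilon+D\Delta)$. By symmetry, it suffices to treat the case $x_1>x_0+\tau$. Let $x_2=x_1-\tau$, and let $u_2$ minimize $G_{P_0}(x_2,\cdot)+\lambda_0A$ over $\mathscr V$. We use the index $2$ for the objects associated with $(P_0,x_2,\lambda_0)$.

Lagrangian duality and Theorem 3.1 give

$$
G_{P_0}(x_0,u_2)-G_{P_0}(x_2,u_2)\ge f_{P_0}(x_0)-f_{P_0}(x_2)\ge\tfrac\kappa2(x_2-x_0)^2 .
$$

By the concavity of $G_{P_0}(\cdot,u_2)$, together with (2.6), (4.2) and (4.4),

$$
\tfrac\kappa2(x_2-x_0)\le\int u_2'\,d\mu_2-2v_2'(z_2)\le2\big(v_1'(z_1)-v_2'(z_2)\big)+O(\tau).\tag{4.5}
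$$

Let $\alpha_1$ be the left end of the central block of $h_1$, and let $\beta_1$ be the first point of $\mathcal C_1$ to the right of $z_1$. Let $\alpha_2$ be the last point of $\mathcal C_2$ to the left of $z_2$, and let $\beta_2$ be the right end of the central block of $h_2$. We claim that $\alpha_2\le\alpha_1$ and $\beta_2\le\beta_1$.

If $\alpha_1<\alpha_2$, consider the triple $(\alpha_1,\alpha_2,\beta_1)$. On it, $(y-z_1)_+-(y-z_2)_+$ takes the values $0,0,-2\tau$. Thus

$$
\langle h_1-h_2\rangle\le2\varepsilon+2D\Delta-\tau/(2D)<0,
$$

contrary to (4.3). If $\beta_1<\beta_2$, the triple $(\alpha_2,\beta_1,\beta_2)$ gives the same negative bound for $\langle h_2-h_1\rangle$. This contradicts (4.3) with the roles exchanged, and the claim follows.

By Lemma 2.2(iii), $v_1$ is affine on $[z_1,\beta_1]$ and equals $\bar v_1$ at $\alpha_1$. Likewise, $v_2$ is affine on $[\alpha_2,z_2]$ and equals $\bar v_2$ at $\beta_2$. Concavity and $v_i\le\bar v_i$ imply

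$$
v_1'(z_1)\le\frac{\bar v_1(\beta_1)-\bar v_1(\alpha_1)}{\beta_1-\alpha_1},\qquad
v_2'(z_2)\ge\frac{\bar v_2(\beta_2)-\bar v_2(\alpha_2)}{\beta_2-\alpha_2}\ge\frac{\bar v_2(\beta_1)-\bar v_2(\alpha_1)}{\beta_1-\alpha_1}.
$$

The interval $[\alpha_1,\beta_1]$ contains the unit atom at $z_1$, so its length is at least $1/\bar\lambda$. Hence $v_1'(z_1)-v_2'(z_2)\le2L\bar\lambda\tau$. Substitution in (4.5) gives $x_2-x_0\lesssim\tau$. $\square$

Worst case utility functions need not be unique, so they cannot be stable in general. However, they must be close when the multipliers are sufficiently far apart.

**Lemma 4.2.** *If, in addition, $\Delta>2(\bar\lambda+1)\varepsilon$, then $\int_{\Xi^+}|v_1-v_0|\lesssim\delta$.*

**Proof.** By symmetry, let $\lambda_1>\lambda_0$. Since $\int_{\Xi^+}(\bar v_i-v_i)=r$ for both indices, it suffices to bound the integral of $(v_0-v_1)_+$. Outside the interiors of the blocks of $h_1$, we have $v_1=\bar v_1$ and hence $v_0-v_1\le L\delta$.

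Let $\alpha,\beta\in\mathcal C_1$ lie in one block, with $\beta-\alpha>\sqrt\varepsilon$, and let $\alpha<\gamma<\beta$. By (4.1) and Lemma 2.2(i),

$$
|\langle e\rangle|\le\varepsilon(\bar\lambda+1)(\beta-\alpha)<\Delta(\beta-\alpha)/2 .
$$

Thus (4.3) yields

$$
\langle d\rangle\le0\quad\Longrightarrow\quad\gamma\notin\mathcal C_0.\tag{4.6}
$$

Consider first the central block $[\alpha,\beta]$ of $h_1$, whose length is at least $1/\bar\lambda>\sqrt\varepsilon$. Let $T_i$ be the tangent line of $v_i$ at $z_i$. By (4.2) and (4.4), the slopes of $T_0$ and $T_1$ differ by $O(\delta)$. Suppose $z_0\le z_1$. The other case is the mirror image, with $\beta$ in place of $\alpha$.

If $\alpha<z_0$, then $\langle d\rangle\le0$ for every $\gamma\in(\alpha,z_0]$. By (4.6), this interval misses $\mathcal C_0$, and so $T_0(\alpha)=v_0(\alpha)$. If $z_0\le\alpha$, then $\alpha-z_0\le2\delta$, and so $T_0(\alpha)\le v_0(\alpha)+2L\delta$. In either case,

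$$
T_0(\alpha)\le v_1(\alpha)+3L\delta\le T_1(\alpha)+3L\delta .
$$

Therefore $T_0-T_1\lesssim\delta$ throughout $\Xi^+$. Let $\alpha^\circ<z_1<\beta^\circ$ be the nearest points of $\mathcal C_1$. Between them $v_1=T_1$, so $v_0-v_1\lesssim\delta$ on $[\alpha^\circ,\beta^\circ]$.

It remains to treat $[\alpha,\alpha^\circ]$, $[\beta^\circ,\beta]$ and the noncentral blocks of $h_1$. Let $I$ be one of these intervals. We already know that $v_0-v_1\lesssim\delta$ at its ends. Since $z_1\notin I$, the function $d$ is concave on $I$. By (4.6), either $v_0$ is affine on $I$ or $|I|\le\sqrt\varepsilon$.

In both cases, the area between $v_0$ and its chord over $I$ is at most $\varepsilon s_I/8$, where $s_I$ is the decrease of $v_0'$ inside $I$. The function $v_1$ lies above its own chord. Thus $\int_I(v_0-v_1)_+\lesssim\delta|I|+\varepsilon s_I$. Summing over $I$ and using $\sum_Is_I\le L$ completes the proof. $\square$

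**Lemma 4.3.** *In the setting of this subsection, $\Delta^2\lesssim\varepsilon\big(\delta+\int_\Xi|v_1-v_0|\big)$.*

**Proof.** Put $W_i=W_{P_i}(x_i)$, $Z=Y_1-K$, $s=\lambda_1/\lambda_0$ and $Y'=K+sZ$. We have

$$
H_{P_0,x_0}(Y')=H_{P_1,x_0}(Y')-e(Y'+x_0),\qquad e(Y'+x_0)=e(Y_1+x_1)+O(\varepsilon\delta).
$$

By (3.2), (4.4) and the identity $\mathbb E[F_1(Y_1)Z]=\lambda_1\rho$,

$$
\mathbb E[H_{P_1,x_0}(Y')]\ge W_1+(s-1)\lambda_1\rho .
$$

Substituting in (3.1) for $(P_0,x_0)$, we obtain

$$
W_0\ge W_1-\mathbb E[e(Y_1+x_1)]+\frac{\rho\Delta^2}{2\lambda_0}-O(\varepsilon\delta).
$$

Add the corresponding inequality with the indices exchanged, and note that $L\,\mathbb E[e(Y_i+x_i)]=-\int v_i\,d(P_1-P_0)$. With $\varphi=v_0-v_1$, this gives

$$
\Delta^2\lesssim\Big|\int\varphi\,d(P_1-P_0)\Big|+\varepsilon\delta.\tag{4.7}
$$

To bound the integral, partition $\Xi$ into cells with lengths in $[\sqrt\varepsilon,2\sqrt\varepsilon]$. Mark the cells whose closure meets $\mathcal C_0\cup\mathcal C_1$. Merge each maximal run of unmarked cells into one interval. On the merged intervals, $\varphi$ is affine.

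Every interval $I$ of the resulting partition either equals $\Xi$ or is at distance at most $2\sqrt\varepsilon$ from $\mathcal C_0\cup\mathcal C_1$. Lemma 2.2(ii) therefore gives $\min\{P_0(I),P_1(I)\}\lesssim|I|$. By (4.1), $|P_1(I')-P_0(I')|\lesssim\varepsilon|I|$ for all subintervals $I'\subset I$. Integration by parts yields

$$
\Big|\int_I\varphi\,d(P_1-P_0)\Big|\lesssim\varepsilon|I|\Big(\sup_I|\varphi|+\int_I|\varphi'|\Big)\lesssim\varepsilon\Big(\int_I|\varphi|+|I|^2V_I\Big),
$$

where $V_I$ is the variation of $\varphi'$ inside $I$. For the last step, write $\varphi$ as its chord plus a remainder whose derivative is bounded by $V_I$, and use the equivalence of norms on affine functions.

Only marked cells have $V_I\ne0$, so $\sum_I|I|^2V_I\le8L\varepsilon$. Summing over $I$ and applying (4.7) proves the lemma. $\square$

### 4.2 Quantitative statistical robustness

We can now state the main upper bounds. Let $\hat x_N$ be any measurable selection from $X^*(P_N)$, where $P_N$ is the empirical distribution of $N$ independent samples from $P$.

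**Theorem 4.1.** *Let Assumption 2.1 hold, $\eta>0$ and $P\in\mathscr P_\eta$. For every $Q\in\mathscr P(\Xi)$ and $x\in X^*(Q)$, the following assertions hold.*

*(i) If $P$ and $Q$ are $\varepsilon$-close, then $|x-x^*(P)|\lesssim\varepsilon$.*

*(ii) $|x-x^*(P)|\lesssim\min\{\mathsf d_K(P,Q)^{1/2},\ \mathsf d_I(P,Q)^{2/3}\}$.*

*(iii) For $N\ge2$, $\ \mathbb E|\hat x_N-x^*(P)|\lesssim(\ln N/N)^{2/5}$.*

**Proof.** Since $X$ is bounded, we may assume that each right side is small.

Part (i). We have $\mathsf d_K(P,Q)\le2D\varepsilon$, so $Q\in\mathscr P_{\eta/2}$ by (2.1). Apply Section 4.1 with $\eta/2$. Lemma 4.1 gives $\delta\lesssim\Delta+\varepsilon$. Either $\Delta\le2(\bar\lambda+1)\varepsilon$, or Lemmas 4.2 and 4.3 give $\Delta^2\lesssim\varepsilon(\Delta+\varepsilon)$. In both cases $\Delta\lesssim\varepsilon$, and therefore $\delta\lesssim\varepsilon$.

Part (ii). The first bound is the standard consequence of quadratic growth [12]. By Theorem 3.1 and (2.1),

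$$
\tfrac\kappa2|x-x^*(P)|^2\le f_P(x^*(P))-f_P(x)\le2L\,\mathsf d_K(P,Q).
$$

For the second bound, (4.1) holds with $\varepsilon=(2\,\mathsf d_I(P,Q))^{2/3}$.

Part (iii). Put $\omega=\ln N/N$. There is an absolute constant $C$ such that, with probability at least $1-1/N$,

$$
|P_N(I)-P(I)|\le C\big(\sqrt{\omega P(I)}+\omega\big)\quad\text{for all intervals }I.
$$

Indeed, the quantile transformation reduces this to the uniform distribution on $[0,1]$. There one applies Bernstein's inequality and a union bound to the intervals with ends in $\{0,1/N,\dots,1\}$, and approximates other intervals from inside and outside.

Now $C\sqrt{\omega P(I)}\le\varepsilon P(I)/2+C^2\omega/(2\varepsilon)$ and $P(I)\le\min\{P(I),P_N(I)\}+|P_N(I)-P(I)|$. Hence (4.1) holds on this event with $\varepsilon^{5/2}=(C^2+2C)\omega$. Apply Part (i). The complementary event contributes at most $D/N$. $\square$

By the triangle inequality, we obtain an analogue of [16, Theorem 6.1] for the allocation. For $P,Q\in\mathscr P_\eta$,

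$$
\mathsf d_K\big(P^{\otimes N}\circ\hat x_N^{-1},\,Q^{\otimes N}\circ\hat x_N^{-1}\big)\lesssim\min\{\mathsf d_K(P,Q)^{1/2},\mathsf d_I(P,Q)^{2/3}\}+\Big(\frac{\ln N}N\Big)^{2/5}.
$$

## 5 Lower bounds

Define the minimax error

$$
\mathcal E_N(\eta):=\inf_T\sup_{P\in\mathscr P_\eta}\mathbb E_P\big|T(\xi^1,\dots,\xi^N)-x^*(P)\big|,
$$

where the infimum is over all estimators. We use the method of two priors [15, Chapter 2]. Suppose that $x^*=y_0$ almost surely under one prior on $\mathscr P_\eta$, and that $x^*=y_1$ with probability at least $1-p$ under another. If the two resulting laws of the sample have total variation distance $\mathrm{TV}$, then

$$
\mathcal E_N(\eta)\ge\tfrac12|y_1-y_0|(1-\mathrm{TV}-p).\tag{5.1}
$$

To see this, truncate $|T-y_0|$ and $|T-y_1|$ at $|y_1-y_0|$, and note that the truncated losses sum to at least $|y_1-y_0|$.

In the examples, $u^0$ and $r$ are given before normalization. The interval $[a,b]$ is any interval satisfying Assumption 2.1(b), and $L$ is any Lipschitz constant of $u^0$ on it. A positive affine normalization of the utility functions, with the same scaling of $r$ and $L$, does not change the optimal allocations.

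### 5.1 Construction of saddle points

To *cut* $u^0$ on an interval $I$ means to replace it there by its chord. Let $A(I)$ denote the area removed.

Fix $x\in X$ and $w>0$. Let $\nu$ be a measure on $[a,b]$ with density at most $1/w$, such that $\int g\,d\nu\le\int g\,d\mu$ for all concave $g$. Every $u\in\mathscr V$ with $A(u)\le r$ then satisfies

$$
G_P(x,u)\ge\int u\,d\nu\ge\int u^0\,d\nu-r/w.\tag{5.2}
$$

Any such $u$ attaining both equalities is a worst case utility at $x$.

**Lemma 5.1.** *Let $x\in X$ and $I=[x-w/2,x+w/2]\subset[a,b]$, and let $J_1,\dots,J_k$, $k\ge0$, be disjoint intervals. Assume:*

*(a) $\xi-x$ has a density which is at most $1/w$, vanishes on $I$, and equals $1/w$ on each $J_j$;*

*(b) $0\le r-A(I)\le\sum_jA(J_j)$;*

*(c) $\big(u^0(x+w/2)-u^0(x-w/2)\big)/w=\mathbb E_P[(u^0)'(\xi-x)]$.*

*Then $x\in X^*(P)$. Let $O$ be the part of the convex hull of the support of $\mu$ that lies outside $I$ and outside the support of $\xi-x$. If $u^0$ does not agree on $O$ with a single affine function, then $\pi(P)>0$.*

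**Proof.** Obtain $\nu$ from $\mu$ by spreading the atom at $x$ uniformly over $I$. Consider $u^0$ cut on $I$ alone, and $u^0$ cut on $I$ and on all the $J_j$. By (b), some convex combination $u$ of these two functions has $A(u)=r$. By (a), it attains both equalities in (5.2).

On each $J_j$, the density is constant and $u-u^0$ vanishes at both ends. Hence $\mathbb E_P[u'(\xi-x)]=\mathbb E_P[(u^0)'(\xi-x)]$, which equals $u'(x)$ by (c). Thus $(x,u)$ is a saddle point.

Suppose $\pi(P)=0$. Let $m=\mathbb E_P[\xi]/2$, and let $\tilde u\in\mathscr V$ have the smallest value at $m$ subject to $A(\tilde u)\le r$. Then

$$
R(P)\le G_P(x,\tilde u)\le2\tilde u(m)=R(P).
$$

Equality in Jensen's inequality makes $\tilde u$ affine on the convex hull of the support of $\mu$. Equality in (5.2) forces $\tilde u=u^0$ on $O$. This proves the last assertion. $\square$

### 5.2 Piecewise linear utility function

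**Theorem 5.1.** *Let $u^0(t)=-(-t)_+-(2-t)_+$, $r=3/32$ and $\Xi=[-3/2,5/2]$. There are $\eta,c,\ell_0>0$ and distributions $P_\ell\in\mathscr P_\eta$, $0\le\ell\le\ell_0$, such that*

$$
|x^*(P_\ell)-x^*(P_0)|\ge\ell^2/9,\qquad\mathsf d_I(P_\ell,P_0)=\ell^3,\qquad\mathsf d_K(P_\ell,P_0)=2\ell^4 .
$$

*Moreover, $\mathcal E_N(\eta)\ge cN^{-2/5}$ for all $N$.*

**Proof.** Let $P_0$ have density $1$ on $[-3/2,-1]\cup[2,5/2]$. For $\ell\le1/8$, define $P_\ell$ by changing this density to

$$
1+\ell^2\ \text{ on }\{|y-9/4|\le\ell\},\qquad 1-\ell^2\ \text{ on }\{\ell<|y-9/4|\le2\ell\}.
$$

The formulas for the two distances follow by integration.

We apply Lemma 5.1 with

$$
w=\frac1{1+\ell^2},\qquad x=\frac{1+w}8,\qquad J_1=[9/4-\ell-x,\ 9/4+\ell-x].
$$

Condition (a) is immediate. The interval $I$ contains the kink at $0$, and $J_1$ contains the kink at $2$. Condition (c) reads

$$
\frac32-\frac xw=\frac54+\frac{x-1/4}{w},
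$$

which holds by the choice of $x$.

A chord over $[\alpha,\beta]$ across a single unit kink at $k$ removes the area $(k-\alpha)(\beta-k)/2$. Therefore

$$
0\le r-A(I)=\frac{(1-w)(13+15w)}{128}\le\frac{7\ell^2}{32},\qquad A(J_1)=\frac12\Big(\ell^2-\frac{(1-w)^2}{64}\Big)\ge\frac{\ell^2}4 .
$$

This verifies (b), so $x\in X^*(P_\ell)$.

For $\ell=0$, the set $O$ consists of $(-5/4,-1/4)$ and $(3/4,7/4)$, where $u^0$ has slopes $2$ and $1$. Thus $\eta:=\pi(P_0)/2>0$. By (2.1), there is $\ell_0\in(0,1/8]$ with $P_\ell\in\mathscr P_\eta$ for $\ell\le\ell_0$. The uniqueness in Theorem 3.1 now gives

$$
x^*(P_\ell)=\frac14-\frac{\ell^2}{8(1+\ell^2)}.
$$

Finally, the chi-square divergence of $P_\ell$ from $P_0$ is $4\ell^5$, and it bounds the Kullback–Leibler divergence. Take $\ell=\ell_0N^{-1/5}$. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{2N\ell^5}\le1/128$, and (5.1) completes the proof. $\square$

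Thus both exponents in Theorem 4.1(ii) are exact, and the rate in (iii) is optimal up to the logarithm.

It also follows that no estimator of the allocation which is consistent on this class $\mathscr P_\eta$ is quantitatively statistically robust there in the sense of [16, Definition 6.1]. On a bounded interval, that property bounds the Kantorovich distance between the laws of the estimator by $C\,\mathsf d_K(P,Q)$, uniformly in $N$. Letting $N\to\infty$ would give $\ell^2/9\le2C\ell^4$ for all small $\ell$.

### 5.3 Exponential utility function

The slow rate does not depend on kinks in the nominal utility. For $u^0(t)=1-e^{-t}$, the non-robust allocation is $-\frac12\ln\mathbb E_P[e^{-\xi}]$, see [16, Example 2.2]. Its sample version has expected error $O(N^{-1/2})$, uniformly over $\mathscr P(\Xi)$. The next theorem shows that ambiguity can destroy this rate. The proof uses moment matching, due to Lepski et al. [8], with Chebyshev polynomials as in Wu and Yang [17].

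**Theorem 5.2.** *Let $u^0(t)=1-e^{-t}$ and $\Xi=[0,9/2]$. There are $r,\eta,c>0$ such that, for all sufficiently large $N$,*

$$
\mathcal E_N(\eta)\ge c\,(N\ln^3N)^{-2/5}.
$$

**Proof.** *Step 1: the base distribution.* Let $P_0$ have density $p_0=1/2$ on $[0,1/2]\cup[3,9/2]$. For every distribution with the same value of $\mathbb E[e^{-\xi}]$ as $P_0$, condition (c) of Lemma 5.1 reads

$$
x=x(w):=\frac12\ln\frac{s(w)}{\mathbb E_{P_0}[e^{-\xi}]},\qquad s(w):=\frac{\sinh(w/2)}{w/2}.
$$

We have $x'(1)>0$ and $2x(1)\in(1.5,1.6)$. Thus $I+x(w)\subset(1/2,3)$ for $w$ near $1$.

The area removed on $I$ is

$$
A(I)=\big(\mathbb E_{P_0}[e^{-\xi}]\big)^{1/2}\,w\,s(w)^{1/2}\Big(\frac w2\coth\frac w2-1\Big),
$$

a smooth increasing function of $w$. Let $r$ be its value at $w=1$. Lemma 5.1 with $k=0$ shows that $\eta:=\pi(P_0)/2>0$.

*Step 2: the perturbations.* Divide $[3,4]$ into $M$ equal cells, and put $q=e^{1/(3M)}$. Let $\psi_j$ take the values $-1/(1+q)$, $1$ and $-q/(1+q)$ on the three thirds of cell $j$, and vanish elsewhere. It is orthogonal to both $1$ and $e^{-y}$. Define

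$$
p_\theta=p_0+\sum_{j=1}^M\big(\tfrac12+\theta_j\big)\psi_j .
$$

Suppose $M$ is large and all $|\theta_j|$ are small. Then $p_\theta$ is a density, equal to $1+\theta_j$ on the middle third of cell $j$ and close to $1/4$ on the outer thirds. It has the same value of $\mathbb E[e^{-\xi}]$ as $p_0$. Also $\mathsf d_K(P_\theta,P_0)\le1/M$, so $P_\theta\in\mathscr P_\eta$.

If all $\theta_j\le0$, Lemma 5.1 with $w=1$ gives $x^*(P_\theta)=x(1)$.

Now let $\varepsilon=c_1M^{-2}$. Suppose that all $\theta_j\le\varepsilon$, and that at least half of them equal $\varepsilon$. Take $w=1/(1+\varepsilon)$, and let the $J_j$ be the corresponding middle thirds, translated by $-x(w)$. Each $A(J_j)$ is at least a constant multiple of $M^{-3}$, while $0\le r-A(I)=O(\varepsilon)$. So condition (b) holds for a sufficiently small fixed $c_1>0$. Hence $x^*(P_\theta)=x(1/(1+\varepsilon))$, which differs from $x(1)$ by at least a constant multiple of $\varepsilon$.

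*Step 3: the priors.* Let $y_i=\cos(i\pi/n)$ for $0\le i\le n$, and let $y^*=1+n^{-2}$. Denote by $l_i$ the values at $y^*$ of the Lagrange basis polynomials for these nodes. Their signs alternate, so

$$
\sum_i|l_i|=T_n(y^*)\le\cosh\sqrt2<2.2,
$$

where $T_n$ is the Chebyshev polynomial.

The signed measure $\delta_{y^*}-\sum_il_i\delta_{y_i}$ annihilates polynomials of degree at most $n$. Its positive and negative parts have a common mass below $1.6$. Normalize both parts and transform them by $y\mapsto\varepsilon n^2(y-1)$.

We obtain two probability laws on $[-2\varepsilon n^2,0]\cup\{\varepsilon\}$ whose first $n$ moments agree. One gives no mass to $\varepsilon$, and the other gives it mass above $0.6$. Define the two priors by drawing the $\theta_j$ independently from these laws. By Step 2 and the law of large numbers, (5.1) applies with $p\to0$, provided that $M\to\infty$ and $\varepsilon n^2\to0$.

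*Step 4: the total variation distance.* Each cell has probability $1/(2M)$ for every $\theta$. Condition on which observations fall in which cells. The cells are then independent under both priors, and observations outside $[3,4]$ carry no information.

On cell $j$, the likelihood ratio relative to $\theta=0$ is $1+\theta_jg_j$, where $|g_j|\le8$ and $g_j$ has mean zero under $\theta=0$. If the cell contains $k$ observations, expand the product of the $k$ likelihood ratios. The products of $g_j$ over distinct subsets of the observations are orthogonal. Terms of degree at most $n$ cancel between the two priors. Hence the squared total variation distance for this cell is at most

$$
\sum_{i>n}\binom ki(16\varepsilon n^2)^{2i}.
$$

Since $k$ is binomial, $\mathbb E\binom ki\le(N/(2M))^i/i!$. The expectation of the last display is therefore at most $\sum_{i>n}\Lambda^i/i!$, where $\Lambda=128c_1^2Nn^4M^{-5}$.

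Choose $n=\lceil\log_2N\rceil$ and $M=\lceil C_1(Nn^3)^{1/5}\rceil$, with $C_1$ large enough that $\Lambda\le n/(2e)$. Then the sum is at most $2^{-n}$. Adding over the cells gives $\mathrm{TV}\le M2^{-n/2}\to0$. Also $\varepsilon n^2\to0$. Since $\varepsilon$ has order $(N\ln^3N)^{-2/5}$, the conclusion follows from (5.1). $\square$

### 5.4 Vanishing risk premium

Our last result shows that the restriction to $\mathscr P_\eta$ cannot be removed. It applies for all small radii whenever $u^0$ is not affine on $X$.

**Proposition 5.1.** *Let Assumption 2.1 hold, and suppose that $A([m-\ell,m+\ell])=r$ for some interval $[m-\ell,m+\ell]\subset X$. Then, for every $N$ and every estimator $T$,*

$$
\sup_{P\in\mathscr P(\Xi)}\mathbb E_P\big[\operatorname{dist}(T,X^*(P))\big]\ge\ell/4 .
$$

**Proof.** Let $P_\pm=(1-p)\delta_{2m}+p\delta_{2m\pm2\ell}$. For $P_+$ and $x=m+\ell/4$, the measure $\mu$ has masses $1-p$, $1$ and $p$ at the points $m-\ell/4$, $m+\ell/4$ and $m+7\ell/4$.

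Let $I_1$ be the interval of length $(2-p)w$ centered at the barycenter of the first two atoms. Let $I_2$ be the interval of length $pw$ centered at the third. The function $w\mapsto A([m-w,m+w])$ is continuous, and strictly increasing where it is positive. So for small $p$ we can choose $w$ with $A(I_1)+A(I_2)=r$, in such a way that $w\to\ell$ as $p\to0$. The two intervals are then disjoint.

Let $\nu$ have density $1/w$ on $I_1\cup I_2$. Divide $I_1$ into consecutive pieces of lengths $(1-p)w$ and $w$. Their midpoints are more than $\ell/2$ apart, so they form a mean preserving spread of the first two atoms. Thus (5.2) applies, and both equalities hold for the function $u$ obtained by cutting $u^0$ on $I_1$ and $I_2$.

The slopes of the two chords satisfy $s_1>s_2$, because $u^0$ is not affine on $I_1$. Hence $\partial_xG_{P_+}(x,u)=p(s_1-s_2)>0$. For $x'<x$, it follows that

$$
f_{P_+}(x')\le G_{P_+}(x',u)<G_{P_+}(x,u)=f_{P_+}(x).
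$$

So every point of $X^*(P_+)$ is at least $m+\ell/4$. In the same way, every point of $X^*(P_-)$ is at most $m-\ell/4$.

The two sample laws have total variation distance at most $Np$. The argument for (5.1) gives the lower bound $(\ell/4)(1-Np)$, and we let $p\to0$. $\square$

## 6 Conclusion

We have studied how far statistical robustness extends from the value of RMOCE to its optimal allocation, for a Kantorovich ball satisfying Assumption 2.1. First, a positive risk premium is enough for strong concavity and uniqueness. Second, when the premium is bounded away from zero, the best exponents valid for all nominal utilities and radii are $1/2$ for Kantorovich perturbations, $2/3$ for Kolmogorov perturbations and, up to a logarithmic factor, $2/5$ for sampling. Third, the exponent $2/5$ is already unavoidable for the exponential utility with a suitable radius.

A factor $(\ln N)^{2/5}$ remains between Theorems 4.1 and 5.1, and we do not know whether it can be removed. We have not treated utility domains so narrow that Assumption 2.1(b) fails.

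## References

[1] B. Armbruster and E. Delage, Decision making under uncertainty when preference information is incomplete, *Management Science* 61 (2015).

[2] A. Ben-Tal and M. Teboulle, An old-new concept of convex risk measures: the optimized certainty equivalent, *Mathematical Finance* 17 (2007).

[3] P. Groeneboom, G. Jongbloed and J. A. Wellner, Estimation of a convex function: characterizations and asymptotic theory, *Annals of Statistics* 29 (2001).

[4] S. Guo and H. Xu, Statistical robustness in utility preference robust optimization models, *Mathematical Programming* 190 (2021).

[5] S. Gupte, Prashanth L. A. and S. P. Bhat, Optimized certainty equivalent risk minimization using samples: algorithms, convergence rates, and applications, arXiv:2608.07113 (2026).

[6] J. Hu and S. Mehrotra, Robust decision making over a set of random targets or risk-averse utilities with an application to portfolio optimization, *IIE Transactions* 47 (2015).

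[7] E. Kamenica and M. Gentzkow, Bayesian persuasion, *American Economic Review* 101 (2011).

[8] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probability Theory and Related Fields* 113 (1999).

[9] J. Liu, Z. Chen and H. Xu, Multistage utility preference robust optimization, arXiv:2109.04789 (2021).

[10] M. Meitz and A. Shapiro, Minimax asymptotics, arXiv:2504.11269 (2025).

[11] T. Robertson, F. T. Wright and R. L. Dykstra, *Order Restricted Statistical Inference*, Wiley, 1988.

[12] W. Römisch, Stability of stochastic programming problems, in *Stochastic Programming*, Handbooks in Operations Research and Management Science 10, Elsevier, 2003.

[13] R. Schultz, Strong convexity in stochastic programs with complete recourse, *Journal of Computational and Applied Mathematics* 56 (1994).

[14] V. Strassen, The existence of probability measures with given marginals, *Annals of Mathematical Statistics* 36 (1965).

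[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[16] Q. Wu and H. Xu, Preference robust modified optimized certainty equivalent, arXiv:2203.10762 (2022).

[17] Y. Wu and P. Yang, Chebyshev polynomials, moment matching, and optimal estimation of the unseen, *Annals of Statistics* 47 (2019).

[18] A. Zygmund, *Trigonometric Series*, Vol. I, Cambridge University Press, 1959.
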